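# Sharp beta-mixture representations for the mean of a Ferguson–Dirichlet process over an n-dimensional ball

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62E15, 60G57; secondary 60E05, 33C05

**Keywords:** Ferguson–Dirichlet process; Multiply monotone function; Random functional; Scale mixture; Spherically symmetric distribution

## Abstract

Dickey, Jiang and Kuo expressed the density of the mean of a Ferguson–Dirichlet process over an $n$-dimensional sphere or ball through repeated derivatives of a one-dimensional density. We give derivative-free representations with nonnegative terms, for all $n\ge2$ and every total mass $c>0$. The density is a scale mixture of the kernel $(1-|x|^2)_+^{m-1}$, with $m=c$ for the sphere and $m=c+1$ for the ball, and no larger $m$ is possible. We find the moments of the mixing variable, its atom at one, and an explicit positive series for the density. We then allow any spherically symmetric parameter measure that has a finite logarithmic moment and is not concentrated at the origin. The mixture representation then holds with $m=c/2$, which is the best value valid for all such measures. Consequently, for $n\ge2$, all these random means have radially nonincreasing densities if and only if $c\ge2$.

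## 1. Introduction

Let $U$ be the random probability measure of Ferguson [6] on $\mathbb R^n$, with a parameter measure $\mu$ of total mass $c$. Its random mean is
$$X=\int y\,dU(y).\tag{1}$$
For $n=1$ the distribution of $X$ was found by Cifarelli and Regazzini [1]. Regazzini et al. [20] gave inversion formulas for vectors of means, and Lijoi and Regazzini [15] studied their absolute continuity. Recent work treats the joint law of the mean and variance [3] and the closure of the class of one-dimensional mean distributions under convolution [17].

When the observations are directions, the natural parameter measure is uniform on a sphere. The circle was treated in [9,10] and the sphere in $\mathbb R^3$ in [11]. Dickey et al. [2, Theorem 3.3] covered the sphere and the ball in every dimension. They obtain the density of one coordinate of $X$ from [20], writing it out for $c=1$, and lift it to $\mathbb R^n$ by Lord's formula [16]. The lift takes about $n/2$ derivatives, together with an Abel integral when $n$ is even. The resulting expressions do not display the shape of the density, or even its sign. Letac and Piccioni [13,14] studied the same distributions as limits of Dirichlet random walks. On the circle the density is proportional to $(1-|x|^2)^{c-1}$, but they describe the formulas in higher dimensions as intractable [14, Section 2].

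We show that the formula for the circle persists in every dimension, up to a random change of scale. For the sphere in $\mathbb R^n$, $n\ge2$, the density of $X$ is a scale mixture of densities proportional to $(1-|x|^2)_+^{c-1}$. In the terms of [2], the one-dimensional density can be lifted to a probability distribution not only in dimension $n$, but in dimension $N\ge n$ exactly when $N\le n+2c$. For the ball the bound is $n+2+2c$. The proof also yields a series of nonnegative terms for the density, the same for odd and even $n$.

We then drop the uniformity assumption. For $n\ge2$ and any spherically symmetric $\mu$ with a finite logarithmic moment, the lift exists up to dimension $n+c$. This bound cannot be improved uniformly in $\mu$. To our knowledge, neither bound was known in general dimension.

The method rests on the stick-breaking construction [21] and uses two further ideas from earlier work. Le Caër [12] discovered the special role of the Dirichlet parameter $n-1$ for random walks with uniform directions in $\mathbb R^n$; see also [13]. The beta–binomial transition in Lemma 3.1 has the form familiar from Wright–Fisher processes [7]. A different connection with beta variables is due to James [8], who multiplies a Dirichlet mean by a beta variable to obtain another mean. Here a beta factor is extracted from the mean.

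Section 2 introduces the relevant classes of spherical distributions and a test for membership based on the $c$-characteristic function. Section 3 gives the representations, their sharpness, and extensions to Pitman–Yor processes and ellipsoids. Section 4 concludes. Three longer proofs are placed in the appendices.

## 2. Spherical distributions and the sign of the c-characteristic function

We write $(a)_k=a(a+1)\cdots(a+k-1)$, $B(\cdot,\cdot)$ for the beta function, and $\psi=\Gamma'/\Gamma$. A zero parameter in a beta or Dirichlet distribution means that the corresponding component is zero. In particular, $\mathrm{Beta}(a,0)$ is the point mass at 1. The first coordinate of a vector $X$ is $X_1$.

Fix $n\ge1$. Let $Z_n$ be uniform on the unit sphere of $\mathbb R^n$. For real $N=n+2m>n$, let $Z_N$ be a random vector in $\mathbb R^n$ with density
$$\varphi_N(x)=\frac{\Gamma(N/2)}{\pi^{n/2}\Gamma(m)}(1-|x|^2)^{m-1},\qquad |x|<1,$$
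and $\varphi_N(x)=0$ elsewhere. Thus $Z_{n+2}$ is uniform on the unit ball. For all $N\ge n$, we have $|Z_N|^2\sim\mathrm{Beta}(n/2,(N-n)/2)$ and
$$E\,Z_{N,1}^{2k}=\frac{(1/2)_k}{(N/2)_k}.\tag{2}$$

**Definition 2.1.** For real $N\ge n$, we write $X\in\mathcal C_N$ if $X\overset d=\sqrt V\,Z_N$ for some $V\ge0$ independent of $Z_N$. We call $V$ the mixing variable, and use the same notation $\mathcal C_N$ for distributions.

The class $\mathcal C_n$ consists of all spherically symmetric distributions. For integer $N$, the class $\mathcal C_N$ consists of the $n$-dimensional margins of spherically symmetric distributions on $\mathbb R^N$; see Eaton [4]. If $N>n$ and $V>0$ almost surely, then $X$ has density
$$h(x)=E\big[V^{-n/2}\varphi_N(x/\sqrt V)\big].\tag{3}$$

A function $H\ge0$ on $(0,\infty)$ is *1-times monotone* if it is nonincreasing. For $k\ge2$, it is *$k$-times monotone* if $(-1)^jH^{(j)}$ is nonnegative, nonincreasing and convex for $0\le j\le k-2$.

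**Lemma 2.1.**

(i) *If $N'>N\ge n$, then $\mathcal C_{N'}\subset\mathcal C_N$.*

(ii) *For $X\in\mathcal C_N$, the distribution of $V$ is unique, and $|X|\le r$ almost surely if and only if $V\le r^2$ almost surely.*

(iii) *The class $\mathcal C_N$ is closed under weak convergence.*

(iv) *Let $k\ge1$ be an integer and $P(X=0)=0$. Then $X\in\mathcal C_{n+2k}$ if and only if $X$ has a density $H(|x|^2)$ with $H$ $k$-times monotone.*

**Proof.** (i) The product rule for beta variables gives $Z_{N'}\overset d=\sqrt\beta\,Z_N$, with an independent $\beta\sim\mathrm{Beta}(N/2,(N'-N)/2)$.

(ii) We have $P(V=0)=P(X=0)$. The characteristic function of $\log|Z_N|^2$ is a ratio of gamma functions without zeros, so the law of $|X|^2$ determines that of $V$ on $(0,\infty)$. The second assertion holds because the essential supremum of $|Z_N|$ is 1.

(iii) If $\sqrt{V_j}Z_N$ converges in distribution, then $(V_j)$ is tight, since $P(|Z_N|>1/2)>0$. Pass to a convergent subsequence.

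(iv) By Williamson's theorem [22], $H$ is $k$-times monotone if and only if $H(t)=\int_{[0,\infty)}(1-ut)_+^{k-1}\,d\lambda(u)$ for a nonnegative measure $\lambda$ (almost everywhere, when $k=1$). Integrability of the density excludes an atom of $\lambda$ at zero. The representation is then (3) with $N=n+2k$. □

We use the $c$-characteristic function of [10] for the first coordinate, with an arbitrary order $p>0$ and all real $t$:
$$g(t;X,p)=E(1-itX_1)^{-p}.$$
The integrand is bounded and continuous, and $g$ is real when $X$ is symmetric.

**Theorem 2.1.**

(i) *If $X\in\mathcal C_N$ and $0<p\le N$, then $g(t;X,p)>0$ for all real $t$.*

(ii) *If $d\ge n$ and $d<p<d+1$, then $g(t;Z_d,p)<0$ for all large $t$.*

**Proof.** By (2) and $(p)_{2k}=4^k(p/2)_k((p+1)/2)_k$,
$$g(t;Z_N,p)={}_2F_1\Big(\frac p2,\frac{p+1}2;\frac N2;-t^2\Big).$$
This holds first for $|t|<1$, and then for all real $t$ by analyticity. If $p\le N$, Euler's integral writes the right side as $E(1+t^2\beta)^{-(p+1)/2}>0$, where $\beta\sim\mathrm{Beta}(p/2,(N-p)/2)$. Conditioning on $V$ proves (i).

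For (ii), the connection formula at infinity [18, Eq. 15.8.2] gives
$$\lim_{t\to\infty}t^pg(t;Z_d,p)=\frac{\Gamma(d/2)\Gamma(1/2)}{\Gamma((p+1)/2)\,\Gamma((d-p)/2)}.$$
The limit is negative because $-1/2<(d-p)/2<0$. □

## 3. Random means of a Ferguson–Dirichlet process with spherically symmetric parameter measure

Throughout this section and the appendices, $d$ is a real number with
$$d\ge\max(n,2).$$
The parameter measure $c\,\mathrm{Law}(Z_d)$ is uniform on the unit sphere when $d=n$, and uniform on the unit ball when $d=n+2$. Other radii follow by scaling.

Let $U\sim D(\mu)$ be a Ferguson–Dirichlet process with $\mu(\mathbb R^n)=c$. The mean (1) converges absolutely, almost surely, if and only if $\int\log(1+|y|)\,d\mu(y)<\infty$ [5]. By [21],
$$X\overset d=\sum_{k\ge1}W_kY_k,\qquad W_k=\xi_k\prod_{j<k}(1-\xi_j),\tag{4}$$
where all the variables $\xi_k\sim\mathrm{Beta}(1,c)$ and $Y_k\sim\mu/c$ are independent.

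Suppose that $\mu$ is spherically symmetric with compact support. The identity of Cifarelli and Regazzini [1], in the form of [2, Lemma 3.1], is $g(t;X,c)=\exp\{-\int\ln(1-ity_1)\,d\mu(y)\}$. For small $t$ it gives $g(t;X,c)=\sum_k a_k(-t^2)^k$, where
$$\sum_{k\ge0}a_kz^k=\exp\Big\{\sum_{j\ge1}\frac{z^j}{2j}\int y_1^{2j}\,d\mu(y)\Big\}.\tag{5}$$
Equivalently, $a_0=1$ and $2k\,a_k=\sum_{j=1}^ka_{k-j}\int y_1^{2j}\,d\mu(y)$. Hence $EX_1^{2k}=(2k)!\,a_k/(c)_{2k}$. If $X\in\mathcal C_N$, then (2) shows that its mixing variable, which is bounded, is determined by
$$EV^k=\frac{4^k\,k!\,(N/2)_k}{(c)_{2k}}\,a_k.\tag{6}$$
The main question is therefore for which $N$ the right side of (6) is the moment sequence of a nonnegative variable.

We first study a single step of (4), with a different beta weight. For $b>0$, $N\ge n$ and $s\ge0$, put
$$T_s=(1-\xi)\sqrt s\,Z_N+\xi Y,\qquad \xi\sim\mathrm{Beta}(d-1,b),\quad Y\overset d=Z_d,\tag{7}$$
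where $\xi$, $Z_N$ and $Y$ are independent. The next two lemmas are proved in Appendices A and B.

**Lemma 3.1.** *Let $n\le N\le d+2b$ and $0\le s\le1$. The numbers*
$$\omega_b(\ell)=\frac{\Gamma(d/2)\,\Gamma(b+2\ell)}{B(d-1,b)\,2^{b+2\ell}\,\ell!\,\Gamma(d/2+b+\ell)},\qquad \ell=0,1,\dots,$$
*form a probability distribution. Draw successively*
$$L\sim\omega_b,\qquad J\sim\mathrm{Binomial}(L,s),\qquad V\sim\mathrm{Beta}\Big(\frac N2+J,\ \frac{d+2b-N}2+L-J\Big).$$
*Then $T_s\in\mathcal C_N$, with mixing variable $V$.*

**Lemma 3.2.** *If $d\le N\le d+b$, then $T_s\in\mathcal C_N$ for every $s\ge0$. The distribution of the mixing variable depends measurably on $s$.*

To pass to other beta weights, let $0<a\le d-1$ and expand $y^{a-1}=y^{d-2}\{1-(1-y)\}^{-(d-1-a)}$ in powers of $1-y$. This gives the mixture
$$\mathrm{Beta}(a,b)=\sum_{l\ge0}\frac{(d-1-a)_l\,B(d-1,b+l)}{l!\,B(a,b)}\ \mathrm{Beta}(d-1,b+l),\tag{8}$$
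whose weights are nonnegative.

**Lemma 3.3.** *Let $c>0$. Let $X$ be the series (4), where now $\xi_k\sim\mathrm{Beta}(\alpha_k,b_k)$ with $0<\alpha_k\le d-1$ and $b_k\ge c$. Assume that the $Y_k$ are identically distributed, all variables are independent, and $\sum_kW_k|Y_k|<\infty$ almost surely.*

(i) *If $Y_1\overset d=Z_d$, then $X\in\mathcal C_{d+2c}$. If also $b_1=c$, then $X\notin\mathcal C_N$ for every $N>d+2c$.*

(ii) *If $Y_1\in\mathcal C_d$, then $X\in\mathcal C_{d+c}$.*

**Proof.** Put $F_k(x)=(1-\xi_k)x+\xi_kY_k$. The $r$th partial sum of (4) is $F_1\circ\cdots\circ F_r(0)$, and the zero vector belongs to every $\mathcal C_N$. By Lemma 2.1(iii), the two membership claims follow once each $F_k$ is shown to preserve a suitable class of independent inputs. By (8), we may condition on $l$ and assume $\xi_k\sim\mathrm{Beta}(d-1,b)$ with $b\ge c$.

In case (i), take $N=d+2c$ and an input $\sqrt VZ_N$ with $V\le1$. Given $V=s$, the output is $T_s$. By Lemma 3.1, the output is again in $\mathcal C_N$, with mixing variable at most 1.

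In case (ii), take $N=d+c$ and an input $\sqrt VZ_N$, and write $Y_k=\sqrt\rho\,Y$ with $Y\overset d=Z_d$. Condition on $V$ and $\rho$. If $\rho>0$, the output is $\sqrt\rho\,T_{V/\rho}$, which is in $\mathcal C_N$ by Lemma 3.2. If $\rho=0$, it is $(1-\xi_k)\sqrt VZ_N\in\mathcal C_N$.

It remains to prove the last assertion of (i). Suppose $X\in\mathcal C_N$. Since $|X|\le1$, the mixing variable is at most 1. Hence, as $\varepsilon\downarrow0$,
$$P(|X|>1-3\varepsilon)\le P(|Z_N|>1-3\varepsilon)=O(\varepsilon^{(N-n)/2}).$$
On the other hand, $|X|\ge\xi_1|Y_1|-(1-\xi_1)$. So for some $K>0$ and all small $\varepsilon$,
$$P(|X|>1-3\varepsilon)\ge P(\xi_1>1-\varepsilon)\,P(|Y_1|>1-\varepsilon)\ge K\varepsilon^{c+(d-n)/2}.$$
Therefore $N\le d+2c$. □

We now treat the sphere and the ball together. For $\mu=c\,\mathrm{Law}(Z_d)$, the integrals in (5) are $\int y_1^{2j}\,d\mu=c(1/2)_j/(d/2)_j$. Put
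$$m=c+\frac{d-n}2,$$
so that $m=c$ for the sphere and $m=c+1$ for the ball.

**Theorem 3.1.** *Let $d\ge\max(n,2)$ and $c>0$, and let $X$ be the mean of $U\sim D(c\,\mathrm{Law}(Z_d))$. For $N\ge n$,*
$$X\in\mathcal C_N\quad\text{if and only if}\quad N\le d+2c.$$
*In particular, $X$ has density*
$$h(x)=\frac{\Gamma(c+d/2)}{\pi^{n/2}\Gamma(m)}\,E\Big[V^{1-c-d/2}\,(V-|x|^2)^{m-1}\,\mathbf 1\{V>|x|^2\}\Big].\tag{9}$$
*Here $V$ takes values in $(0,1]$, has the moments (6) with $N=d+2c$, and satisfies*
$$P(V=1)=\kappa_{d,c}:=\frac{\Gamma(c+1)\Gamma(d/2)}{2^c\,\Gamma(c+d/2)}\exp\Big\{\frac c2\Big[\psi\Big(\frac d2\Big)-\psi\Big(\frac{d-1}2\Big)\Big]\Big\}.\tag{10}$$

**Proof.** The equivalence follows from Lemmas 3.3(i) and 2.1(i).

For $n\le N\le d+2c$, let $V_N\le1$ be the mixing variable of $X$ in $\mathcal C_N$. By (4), $X\overset d=(1-\xi_1)X'+\xi_1Y_1$, where $X'$ is an independent copy of $X$. Apply (8) with $(a,b)=(1,c)$, then Lemma 3.1, and then the uniqueness in Lemma 2.1(ii). We obtain
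$$V_N\sim\mathrm{Beta}\Big(\frac N2+J,\ \frac{d+2c-N}2+I+L-J\Big).\tag{11}$$
The right side is a mixture over $(I,L,J)$. The pair $(I,L)$ has distribution
$$w(l,\ell)=\frac{c\,\Gamma(d/2)\,(d-2)_l\,\Gamma(c+l+2\ell)}{2^{c+l+2\ell}\,l!\,\ell!\,\Gamma(d/2+c+l+\ell)},\qquad l,\ell\ge0,\tag{12}$$
and $J\sim\mathrm{Binomial}(L,V_N')$, where $V'_N$ is a copy of $V_N$ independent of $(I,L)$.

Take $N=d+2c$ and $V=V_N$. By (11), $V>0$ almost surely, so (3) gives (9). Moreover, the beta law in (11) charges the point 1 only when $I=0$ and $J=L$, and it is then the point mass at 1. By (6) and (12),
$$P(V=1)=\sum_{\ell\ge0}w(0,\ell)\,EV^\ell=\frac{\Gamma(c+1)\Gamma(d/2)}{2^c\,\Gamma(c+d/2)}\sum_{\ell\ge0}a_\ell.$$
Letting $z\uparrow1$ in (5) gives $\sum_\ell a_\ell=\exp\{-\frac c2E\ln(1-Z_{d,1}^2)\}$. Since $1-Z_{d,1}^2\sim\mathrm{Beta}((d-1)/2,1/2)$, the expectation equals $\psi((d-1)/2)-\psi(d/2)$. This proves (10). □

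The choice $N=n$ in (11) gives a series whose coefficients are finite expressions in the $a_k$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, define*
$$\Delta_{i,j}=\sum_{r=0}^i(-1)^r\binom ir\frac{4^{j+r}\,(j+r)!\,(n/2)_{j+r}}{(c)_{2j+2r}}\,a_{j+r}.$$
*Then $\Delta_{i,j}>0$. For almost every $x$ in the unit ball, and in $L^1$,*
$$h(x)=\frac{c\,\Gamma(\frac d2)\Gamma(\frac n2)}{\pi^{n/2}}\sum_{l,i,j\ge0}\frac{(d-2)_l\,\Gamma(c+l+2i+2j)\,\Delta_{i,j}}{2^{c+l+2i+2j}\,l!\,i!\,j!\,\Gamma(\frac n2+j)\,\Gamma(m+l+i)}\;|x|^{2j}(1-|x|^2)^{m+l+i-1}.\tag{13}$$
*If only the terms with $(l,i+j)$ in a finite set $F$ are kept, the $L^1$ error is exactly $1-\sum_{(l,\ell)\in F}w(l,\ell)$.*

**Proof.** We have $V_n\overset d=|X|^2$. Hence (6) gives $\Delta_{i,j}=E[|X|^{2j}(1-|X|^2)^i]$, which is positive because $X$ has a density on the unit ball. By (11), $|X|^2$ is a mixture of the laws $\mathrm{Beta}(n/2+j,\,m+l+i)$, with weights $w(l,i+j)\binom{i+j}j\Delta_{i,j}$.

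A spherically symmetric vector whose squared norm has this beta law has density
$$\frac{\Gamma(n/2)}{\pi^{n/2}}\,\frac{|x|^{2j}(1-|x|^2)^{m+l+i-1}}{B(n/2+j,\,m+l+i)}.$$
Substituting (12) and using $n/2+m=d/2+c$ gives (13). All terms are nonnegative, and those with given $l$ and $i+j=\ell$ have total integral $w(l,\ell)$. This proves the error formula. □

**Corollary 3.1.** *Let $X$ and $h$ be as in Theorem 3.1.*

(i) *For an integer $k\ge1$, $X$ has a density that is a $k$-times monotone function of $|x|^2$ if and only if $k\le m$. In particular, for the sphere with $n\ge2$, the density is radially nonincreasing if and only if $c\ge1$.*

(ii) *We have $h\ge\kappa_{d,c}\,\varphi_{d+2c}$. If $m\ge1$, the ratio $h(x)/\varphi_{d+2c}(x)$ is nonincreasing in $|x|\in(0,1)$ and tends to $\kappa_{d,c}$ as $|x|\uparrow1$.*

**Proof.** Part (i) follows from Lemma 2.1(iv). For (ii), put $t=|x|^2$. By (9), the ratio equals
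$$E\Big[V^{1-c-d/2}\Big(\frac{V-t}{1-t}\Big)^{m-1}\mathbf 1\{V>t\}\Big].$$
The event $\{V=1\}$ contributes $\kappa_{d,c}$. If $m\ge1$, the integrand is nonincreasing in $t$, is bounded for $t\ge1/2$, and tends to $\mathbf 1\{V=1\}$ as $t\uparrow1$. □

**Example 1.**

(i) For the circle, $n=d=2$ and $\kappa_{2,c}=1$. Thus $V=1$, and we recover the known density $c(1-|x|^2)^{c-1}/\pi$; see [10,14].

(ii) For $n=d=3$ and $c=1$, we have $\kappa_{3,1}=e/6$. With probability $e/6$ the mean is uniform on the unit ball, and otherwise it is uniform on a smaller concentric ball of random radius. The boundary value of the density is $e/(8\pi)$, in agreement with [2, Example 2(iii)].

(iii) For the interval $[-1,1]$ and $c=1$, we have $n=1$, $d=3$ and $m=2$. Corollary 3.1 gives $h(x)/(1-x^2)\to e/8$ as $|x|\uparrow1$, in agreement with [2, Example 2(iv)]. □

The condition $d\ge2$ cannot be extended to $d=1$. For $n=d=1$, the mean has the distribution of $Z_{1+c}$, which is not in $\mathcal C_{1+2c}$.

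We next allow an arbitrary radial distribution. When $d=n\ge2$, the condition $\mu/c\in\mathcal C_d$ below says only that $\mu$ is spherically symmetric.

**Theorem 3.3.** *Let $d\ge\max(n,2)$ and $c>0$.*

(i) *Suppose that $\mu$ has total mass $c$, $\mu/c\in\mathcal C_d$, and $\int\log(1+|y|)\,d\mu(y)<\infty$. Then the mean $X$ of $U\sim D(\mu)$ belongs to $\mathcal C_{d+c}$. If $\mu$ is not concentrated at the origin, $X$ has the density (3) with $N=d+c$. If $\mu$ has compact support, the mixing variable is determined by (6).*

(ii) *For every $N>d+c$, there is a compactly supported $\mu$ of total mass $c$, with $\mu/c\in\mathcal C_d$, for which $X\notin\mathcal C_N$.*

**Proof.** Membership in (i) is Lemma 3.3(ii), and (6) was established above. For the density it remains to show that $P(X=0)=0$.

Write $Y_k=\sqrt{\rho_k}\,Y_k'$ in (4), with $Y_k'\overset d=Z_d$ independent of $\rho_k$. If $\mu$ is not concentrated at the origin, there is almost surely a first index $k$ with $\rho_k>0$. Condition on all the variables except this $Y'_k$. Since $W_k>0$ and $Z_d$ has no atoms, $P(X=0)=0$.

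Part (ii) is proved in Appendix C. □

Taking $d=n$ and applying Lemma 2.1(iv) gives the following sharp threshold.

**Corollary 3.2.** *Let $n\ge2$ and $c>0$, and let $k\ge1$ be an integer. Consider the spherically symmetric measures $\mu$ of total mass $c$ that have a finite logarithmic moment and are not concentrated at the origin. The mean of $U\sim D(\mu)$ has a density that is $k$-times monotone in $|x|^2$ for every such $\mu$ if and only if $c\ge2k$. In particular, all these densities are radially nonincreasing if and only if $c\ge2$.*

The Pitman–Yor process [19] with parameters $0\le\sigma<1$ and $\theta>-\sigma$ has the weights in (4) with $\xi_k\sim\mathrm{Beta}(1-\sigma,\theta+k\sigma)$. Lemma 3.3 applies with $c=\theta+\sigma$.

**Corollary 3.3.** *Let $d\ge\max(n,2)$, and let $X$ be the mean of this Pitman–Yor process.*

(i) *If the base distribution is that of $Z_d$ and $N\ge n$, then $X\in\mathcal C_N$ if and only if $N\le d+2(\theta+\sigma)$.*

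(ii) *If the base distribution is in $\mathcal C_d$ and the mean converges absolutely almost surely, then $X\in\mathcal C_{d+\theta+\sigma}$.*

For $\sigma>0$ we do not claim that the bound in (ii) is sharp.

Ellipsoids are reached by an affine map, as in [2, Theorem 3.4]. Replacing each $Y_k$ in (4) by $MY_k+x_0$ replaces $X$ by $MX+x_0$, which proves the last result.

**Corollary 3.4.** *Let $d\ge\max(n,2)$, let $M$ be an invertible matrix, and let $U\sim D(c\,\mathrm{Law}(MZ_d+x_0))$. The mean of $U$ has density $|\det M|^{-1}h(M^{-1}(x-x_0))$, with $h$ given by (9) or (13). If $m\ge1$, this density is a nonincreasing function of $|M^{-1}(x-x_0)|$.*

For $d=n+2$, this parameter measure is uniform on the solid ellipsoid. For $d=n$, it is the affine image of the uniform measure on the sphere. That image generally differs from surface area on the ellipsoid, which is not treated here.

## 4. Conclusions

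For $n\ge2$, the mean of a Ferguson–Dirichlet process over the sphere or the ball has a density that is a positive mixture of beta kernels, of an exactly determined order. The representation gives an explicit series and the exact degree of radial monotonicity. Whenever the density is radially nonincreasing, it also gives the exact boundary asymptotics. Measured by the classes $\mathcal C_N$, taking the random mean adds at least $c$ dimensions for every spherically symmetric parameter measure with a finite logarithmic moment, and exactly $2c$ for the uniform measures on the sphere and the ball. The general bound $c$ is the best possible.

## Appendix A. Proof of Lemma 3.1

In this appendix and the next, put
$$\nu=\frac N2,\qquad \delta=\frac{d-1}2,\qquad A=\frac b2,\qquad A'=\frac{b+1}2.$$

We first compute the moments of (7), for arbitrary $N\ge n$ and $s\ge0$. For $i+j=k$, the identity $(x)_{2k}=4^k(x/2)_k((x+1)/2)_k$ gives
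$$E\big[(1-\xi)^{2j}\xi^{2i}\big]=\frac{(b)_{2j}(2\delta)_{2i}}{(b+2\delta)_{2k}}=\frac{(A)_j(A')_j(\delta)_i(d/2)_i}{(A+\delta)_k(A'+\delta)_k}$$
and
$$\binom{2k}{2j}(1/2)_j(1/2)_i=\binom kj(1/2)_k.$$
Expand the $2k$th power of the first coordinate of $T_s$ and use (2). The factor $(d/2)_i$ cancels, leaving
$$E\,T_{s,1}^{2k}=\frac{(1/2)_k}{(\nu)_k}\,M_k(s),$$
where
$$M_k(s)=\sum_{j=0}^k\binom kjs^j\,\frac{(A)_j(A')_j(\delta)_{k-j}(\nu+j)_{k-j}}{(A+\delta)_k(A'+\delta)_k}.\tag{A.1}$$
A bounded spherically symmetric vector is determined in distribution by the even moments of one coordinate. Hence $T_s\overset d=\sqrt VZ_N$ whenever $V\ge0$ is bounded and $EV^k=M_k(s)$ for all $k$.

Now assume the hypotheses of Lemma 3.1, and put $\gamma=A+A'+\delta=b+d/2$. We use Gauss's sum [18, Eq. 15.4.20]:
$$\sum_{r\ge0}\frac{(x)_r(y)_r}{r!\,(z)_r}=\frac{\Gamma(z)\Gamma(z-x-y)}{\Gamma(z-x)\Gamma(z-y)},\qquad z>x+y.\tag{A.2}$$
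The duplication formula for the gamma function shows that
$$\omega_b(\ell)=\frac1G\,\frac{(A)_\ell(A')_\ell}{\ell!\,(\gamma)_\ell},\qquad G=\frac{\Gamma(\gamma)\Gamma(\delta)}{\Gamma(A+\delta)\Gamma(A'+\delta)}.$$
Thus $\sum_\ell\omega_b(\ell)=1$ by (A.2).

The parameters of the beta law in the lemma are $\nu+J>0$ and $\gamma-\nu+L-J\ge0$. Therefore $E(V^k\mid L,J)=(\nu+J)_k/(\gamma+L)_k$. Write $x^{[j]}=x(x-1)\cdots(x-j+1)$. Vandermonde's identity and the factorial moments of the binomial distribution give
$$(\nu+J)_k=\sum_{j=0}^k\binom kjJ^{[j]}(\nu+j)_{k-j},\qquad E(J^{[j]}\mid L)=s^jL^{[j]}.$$
For $0\le j\le k$, put $\ell=j+r$ and apply (A.2) again:
$$E\,\frac{L^{[j]}}{(\gamma+L)_k}=\frac{(A)_j(A')_j}{G\,(\gamma)_{j+k}}\sum_{r\ge0}\frac{(A+j)_r(A'+j)_r}{r!\,(\gamma+j+k)_r}=\frac{(A)_j(A')_j(\delta)_{k-j}}{(A+\delta)_k(A'+\delta)_k}.$$
The series converges because $\delta+k-j>0$. Combining the last two displays gives $EV^k=M_k(s)$. □

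## Appendix B. Proof of Lemma 3.2

Since $\delta\ge1/2$, the union of $[A,A+\delta]$ and $[A',A'+\delta]$ is the interval $[A,A'+\delta]$, whose length is at least 1. By hypothesis, $\nu\le(d+b)/2=A'+\delta$. So there is an integer $r\ge0$ such that $\nu+r$ lies in this interval. Label the two numbers $A,A'$ as $Q,Q'$ in such a way that
$$Q\le\nu+r\le Q+\delta.$$
Since $N\ge d$, we also have $Q-r\ge\nu-\delta>0$.

Draw $D\sim\mathrm{Beta}(Q',\delta)$, and set $u=1-D$ and $v=1-D+sD$. Then draw successively
$$J\sim\mathrm{Binomial}(r,\,1-u/v),$$
$$(D_1,D_2,D_3)\sim\mathrm{Dirichlet}(\nu+r-Q,\ Q-r+J,\ Q+\delta-\nu-J).$$
The three Dirichlet parameters are nonnegative, and their sum is $Q+\delta$. Define
$$V=uD_1+vD_2.$$
Then $0\le V\le\max(1,s)$, and the distribution of $V$ depends measurably on $s$. We show that its moments are (A.1).

For small $z$, the standard identity for Dirichlet averages [14, Eq. (1)] gives
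$$E\big[(1-zV)^{-(Q+\delta)}\mid D,J\big]=(1-uz)^{-(\nu+r-Q)}(1-vz)^{-(Q-r+J)}.$$
Also,
$$E\big[(1-vz)^{-J}\mid D\big]=\Big(\frac uv+\frac{1-u/v}{1-vz}\Big)^r=\Big(\frac{1-uz}{1-vz}\Big)^r.$$
Since $v-u=sD$, it follows that
$$E\big[(1-zV)^{-(Q+\delta)}\mid D\big]=(1-uz)^{Q-\nu}(1-vz)^{-Q}=\sum_{j\ge0}\frac{(Q)_j}{j!}\,(sDz)^j(1-uz)^{-\nu-j}.$$
Comparing coefficients of $z^k$, we find
$$E(V^k\mid D)=\frac1{(Q+\delta)_k}\sum_{j=0}^k\binom kjs^j(Q)_j(\nu+j)_{k-j}\,D^j(1-D)^{k-j}.$$
Finally, $E[D^j(1-D)^{k-j}]=(Q')_j(\delta)_{k-j}/(Q'+\delta)_k$. As $\{Q,Q'\}=\{A,A'\}$, we obtain $EV^k=M_k(s)$. □

## Appendix C. Proof of Theorem 3.3(ii)

Fix $N>d+c$. We construct $\mu$ such that $g(t;X,p)<0$ for some $t$ and some $p\le N$. Theorem 2.1(i) then shows that $X\notin\mathcal C_N$.

*Step 1: a small mass with distribution $Z_d$.* Choose $p_0\in(d,d+1)$ with $p_0+c\le N$. By Theorem 2.1(ii), there is $t>0$ with $g(t;Z_d,p_0)<0$.

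Let $S^\eta$ be the random mean for the parameter measure $\eta\,\mathrm{Law}(Z_d)$. In (4) we have $|S^\eta-Y_1|\le2(1-\xi_1)$, with $\xi_1\sim\mathrm{Beta}(1,\eta)$. Hence $S^\eta$ converges in distribution to $Z_d$ as $\eta\downarrow0$. Fix $\eta\in(0,c)$ such that $S=S^\eta$ satisfies
$$g(t;S,p_0)<0.$$
Put $q=c-\eta$ and $p=p_0+q$, so that $p\le N$.

*Step 2: the remaining mass on a large scale.* Let $C$ be a standard normal vector in $\mathbb R^n$ divided by the absolute value of an independent standard normal variable. Then $C_1$ is standard Cauchy. Moreover, $C\in\mathcal C_d$, because a standard normal vector has the distribution of $\sqrt{\chi^2_d}\,Z_d$. For $K>0$, let
$$\mu_K=\eta\,\mathrm{Law}(Z_d)+q\,\mathrm{Law}(KC/t).$$
This measure has total mass $c$ and a finite logarithmic moment, and $\mu_K/c\in\mathcal C_d$.

A Ferguson–Dirichlet process whose parameter is a sum of two measures is a beta-weighted combination of independent processes with those parameters; see [14, Section 2]. Also, the random mean for a Cauchy base distribution has that same Cauchy distribution, for every total mass [23]. Thus the mean $X^K$ for $\mu_K$ satisfies
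$$X^K_1\overset d=(1-\beta)S_1+\beta KC_1/t,\qquad\beta\sim\mathrm{Beta}(q,\eta),$$
with $\beta$, $S_1$ and $C_1$ independent.

For $\operatorname{Re}\zeta>0$ and $y\ge0$, we have $E(\zeta-iyC_1)^{-p}=(\zeta+y)^{-p}$. This follows from $\zeta^{-p}=\Gamma(p)^{-1}\int_0^\infty x^{p-1}e^{-\zeta x}\,dx$ and the Cauchy characteristic function. Substituting $y=K\beta$, we get
$$K^qg(t;X^K,p)=\frac1{B(q,\eta)}\int_0^Ky^{q-1}\Big(1-\frac yK\Big)^{\eta-1}E\Big[1+y-it\Big(1-\frac yK\Big)S_1\Big]^{-p}dy.$$
The expectation has modulus at most $(1+y)^{-p}$. The integral over $[K/2,K]$ is therefore $O(K^{q-p})$, which tends to zero. On $[0,K/2]$ the integrand is bounded by a constant multiple of the integrable function $y^{q-1}(1+y)^{-p}$.

Apply dominated convergence, Fubini's theorem, and the identity $\int_0^\infty y^{q-1}(\zeta+y)^{-p}\,dy=B(q,p-q)\zeta^{q-p}$ for $\operatorname{Re}\zeta>0$. This gives
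$$\lim_{K\to\infty}K^qg(t;X^K,p)=\frac{B(q,p_0)}{B(q,\eta)}\,g(t;S,p_0)<0.$$
Fix $K$ with $g(t;X^K,p)<0$.

*Step 3: truncation.* Write $\mu_K/c=\mathrm{Law}(\sqrt\rho\,Z_d)$, and let
$$\mu=c\,\mathrm{Law}\big(\sqrt{\min(\rho,R)}\,Z_d\big).$$
Then $\mu$ has compact support and $\mu/c\in\mathcal C_d$. Construct the means for $\mu$ and $\mu_K$ from the same variables in (4). Since the series for $\mu_K$ converges absolutely, the mean $X$ for $\mu$ tends almost surely to $X^K$ as $R\to\infty$. By bounded convergence, $g(t;X,p)<0$ for large $R$. □
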